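# Prediction Sets under Lévy–Prokhorov Drift: Validity and Instance Optimality without New Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust conformal prediction protects against a single Lévy–Prokhorov (LP) shift. When shifts recur, their radii add up and the prediction sets become uninformative. We study how much of this loss can be recovered from unlabeled data. Labels are observed once, and $m$ unlabeled points are observed after each of $T$ shifts. Assuming only an LP bound on each shift, we construct a prediction set with finite-sample coverage by solving a network-flow linear program. We compare it, on every drift, with an oracle that knows all the covariate distributions and guards against local perturbations $\kappa$ times larger. When the total global perturbation is small, the excess size is $O(1/\kappa)$ once $m$ is large compared with $T$. Lower bounds show that the problem has two sample-size thresholds. On a fixed domain with $m=T^\beta$, the minimax excess size is of order $1$ for $\beta<1$, is of order $1/\kappa$ for $1<\beta<2$, and vanishes for $\beta>2$.

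## 1 Introduction

Conformal prediction turns a labeled calibration sample into prediction sets with guaranteed coverage [20]. The guarantee concerns the distribution that produced the sample. A deployed system, however, may run for a long time while that distribution moves, receiving many inputs and no labels.

Aolaritei, Wang, Zhu, Jordan and Marzouk [1] model a shift by an LP ambiguity set: every point may move a distance $\varepsilon$, and a fraction $\rho$ of the mass may move arbitrarily. This model allows training and test distributions with disjoint supports. They leave the sequential setting open. They also note that estimating the radii requires labeled test data, on which one could recalibrate directly.

Without such labels, their method must treat $T$ successive shifts as one shift with parameters $(T\varepsilon,T\rho)$. It then retains no information about the inputs once $T\varepsilon$ exceeds the diameter of the domain. Unlabeled data collected along the way restrict where the labels can have gone. We ask how small a valid prediction set can be made with these data, and how many are needed. Our contributions are the following.

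1. **Worst-case miscoverage as a flow.** We prove a cancellation property of LP couplings. It implies that the worst-case miscoverage along a drift is approximated by a maximum flow, with a multiplicative loss independent of the horizon and the dimension.
2. **Valid and instance-optimal prediction sets.** We give a polynomial-time procedure with coverage $1-\alpha$ under every LP drift. On each drift it competes with the oracle, with a statistical error of order $\sqrt{T/m}$. No margin, density, model class or Lipschitz score is assumed.
3. **Two sample-size thresholds.** We show that the trade-off attained by this procedure has the optimal order in $\kappa$. Increasing $m$ from $T^{1.01}$ to $T^{1.99}$ improves the minimax excess size by at most a constant factor. Beyond $T^2$, a second procedure drives it to zero.

### 1.1 Related Work

*Ambiguity Sets and Reweighting.* Robust calibration has been developed for $f$-divergence balls [6] and LP balls [1], and reweighting handles absolutely continuous covariate shifts [19]. Recent work uses unlabeled target data to bound or reduce the coverage lost in one shift [7, 17]. Some restriction on the shift is necessary for useful label-free coverage [8].

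*Sequential Learning.* Adaptive and weighted conformal methods follow a changing distribution by using recent labels [2, 9]. Here no label is observed after time zero.

*Gradual Domain Adaptation.* Our sampling scheme, with $\rho=0$, is that of Kumar, Ma and Liang [14]. Under a margin condition, they bound the error of self-training by a quantity exponential in $T$. For Lipschitz losses, [11, 21] obtain bounds containing the total path length and a sampling term $T/\sqrt m$. Saberi et al. [16] control error propagation when the distributions lie in a known family. These are the closest works, and they concern point classifiers under structural assumptions. To our knowledge, they and their successors do not determine the sample size needed for valid, instance-optimal prediction sets.

*Techniques.* Graph cuts were used for semi-supervised learning in [4], and the LP transport cost was used to bound adversarial risk in [3]. Controlling unseen mass through occupancy counts goes back to Good [10]. Our main lower bound uses the moment-matching method of [5, 15].

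### 1.2 Mathematical Notation

Let $\mathcal X\subseteq\mathbb R^d$ be closed, let $\|\cdot\|$ be any norm, and put $\mathcal Y=\{1,\dots,K\}$ and $\mathcal Z=\mathcal X\times\mathcal Y$. For distributions on $\mathcal Z$, define

$$\mathrm{LP}_\varepsilon(\mathbb P,\mathbb Q):=\min_{\gamma}\ \gamma\{\|x-x'\|>\varepsilon\ \text{ or }\ y\ne y'\},$$

where $\gamma$ ranges over their couplings. This is the discrepancy of [1] when distinct labels are far apart. Throughout, $\varepsilon>0$ and $\alpha\in(0,1)$. We write $\mu(g)=\int g\,d\mu$, $u_\pm=\max\{\pm u,0\}$ and $A^r=\{x\in\mathcal X:\operatorname{dist}(x,A)\le r\}$.

We use Strassen's theorem [18] in the following form. Finite measures $R,R'$ of equal mass on $\mathcal X$ have a coupling that gives mass at most $\rho$ to $\{\|x-x'\|>r\}$ if and only if $R(A)\le R'(A^r)+\rho$ for every closed $A$.

### 1.3 Preliminaries in Label-Free Prediction

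A randomized prediction set is a Borel function $C:\mathcal Z\to[0,1]$, where $C(x,y)$ is the probability of including $y$ at $x$. Its miscoverage and normalized size are

$$\mathrm{Mis}(C;\mathbb P):=\int(1-C)\,d\mathbb P,\qquad \mathrm{Size}(C;\mu):=\frac1K\sum_y\int C(x,y)\,d\mu(x).$$

For $w\in[0,1]$, let $C^w:=1-w(1-C)$. This operation multiplies miscoverage by $w$ and increases size by at most $1-w$.

A sequence $\mathbf P=(\mathbb P_0,\dots,\mathbb P_T)$ is an *$(\varepsilon,\rho)$-drift* if $\mathrm{LP}_\varepsilon(\mathbb P_{t-1},\mathbb P_t)\le\rho$ for every $t\ge1$. Let $\mu_t$ be the covariate marginal of $\mathbb P_t$. We observe $n$ labeled draws from $\mathbb P_0$ and $m$ draws from each of $\mu_1,\dots,\mu_T$, all independent. A procedure $\widehat C$ is *$(\varepsilon,\rho)$-valid* if

$$\mathbb E\,\mathrm{Mis}(\widehat C;\mathbb P_T)\le\alpha\quad\text{for every }(\varepsilon,\rho)\text{-drift}.$$

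This is the usual marginal coverage guarantee for a fresh test point.

## 2 Lévy–Prokhorov Drifts

Call a step of a path $(x_t,y_t)_{t\le T}$ *irregular at radius $r$* if it changes the label or has length greater than $r$. By gluing couplings, the $(r,\rho)$-drifts are exactly the marginals of random paths in which each step is irregular with probability at most $\rho$. Such a path is *regular*, meaning that it has no irregular step, with probability at least $1-T\rho$.

Unlimited data would reveal $\mathbb P_0,\mu_1,\dots,\mu_T$ and nothing else. This determines the benchmark.

**Definition 1 (Oracle size).** For $r\ge\varepsilon$, let $\mathbb B_{r,\rho}(\mathbf P)$ be the set of endpoints of the $(r,\rho)$-drifts that start at $\mathbb P_0$ and have covariate marginals $\mu_1,\dots,\mu_T$. Define

$$\mathrm{Mis}^{\rm WC}_{r,\rho}(C):=\sup_{\mathbb Q\in\mathbb B_{r,\rho}(\mathbf P)}\mathrm{Mis}(C;\mathbb Q),\qquad 
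\mathrm{OPT}_{r,\rho}(\mathbf P):=\inf\{\mathrm{Size}(C;\mu_T):\mathrm{Mis}^{\rm WC}_{r,\rho}(C)\le\alpha\}.$$

**Proposition 1 (The oracle bounds every procedure).** Every $(r,\rho)$-valid procedure has expected size at least $\mathrm{OPT}_{r,\rho}(\mathbf P)$ under $\mathbf P$, whatever its sample sizes.

All proofs are in Appendix A.

**Remark 1 (Comparison with one large ball).** Place $K$ equally likely labels at equally spaced points of the unit circle, and rotate by an angle $\varepsilon$ per step. If $T\varepsilon\ge2$, the LP ball of local radius $T\varepsilon$ contains a law under which $X\sim\mu_T$ and $Y$ is independent of $X$. Coverage over that ball requires $K(1-\alpha)$ labels on average. In contrast, $\mathbb B_{r,0}(\mathbf P)=\{\mathbb P_T\}$ whenever the spacing exceeds $r+\varepsilon$, so one label suffices for every $T$.

The following result is our main tool. It says that almost all of a partial transport can be subtracted from two LP-close measures, leaving remainders that are still LP-close. The partial transport need not be part of any admissible coupling of the original measures.

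**Proposition 2 (Cancellation).** Let $\mu,\mu'$ be distributions on $\mathcal X$ with a coupling $\pi$ such that $\pi\{\|x-x'\|>\varepsilon\}\le\rho$. Let $F\le\mu$ and $F'\le\mu'$ be measures with a coupling supported on $\{\|x-x'\|\le2\varepsilon\}$. For $\kappa>5$, put

$$\lambda:=1-\frac3{\kappa-2}.$$

Then $\mu-\lambda F$ and $\mu'-\lambda F'$ have a coupling that gives mass at most $\rho$ to $\{\|x-x'\|>\kappa\varepsilon\}$.

The global parameter is unchanged. Moreover, the same $\lambda$ can be used at every step of a drift, so the fraction $1-\lambda$ is lost only once.

## 3 Worst-Case Miscoverage and Maximum Flow

Fix a countable Borel partition $\mathcal I$ of $\mathcal X$ into *cells* of diameter at most $\sigma\le\varepsilon/2$. Write $i\sim j$ if some point of cell $i$ is within $\varepsilon$ of some point of cell $j$. A prediction set is *cellwise* if it depends on $x$ only through its cell. For any $C$, let $\overline C$ be its $\mu_T$-average on each cell, with $\overline C=1$ on null cells.

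The *profile* of $\mathbf P$ is $\nu=(\nu_0,\dots,\nu_T)$, where $\nu_0(i,y)=\mathbb P_0(i\times\{y\})$ and $\nu_t(i)=\mu_t(i)$ for $t\ge1$. We treat its entries as capacities.

**Definition 2 (Maximum flow).** A *route* is a sequence $(y,i_0,\dots,i_T)$ with $i_{t-1}\sim i_t$ for all $t$. A *flow under $\nu$* is a measure $F$ on routes whose $(i_0,y)$-marginal is at most $\nu_0$ and whose $i_t$-marginal is at most $\nu_t$ for $t\ge1$. For cellwise $C$, define

$$\mathrm{Flow}(C;\nu):=\sup_F\int\bigl(1-C(i_T,y)\bigr)\,dF .$$

The definition applies to any nonnegative summable capacities. A flow need not account for all the mass, so it may be incompatible with every admissible drift. Cancellation shows that this relaxation loses little.

**Proposition 3 (Flow and worst-case miscoverage).** Let $\mathbf P$ be an $(\varepsilon,\rho)$-drift with profile $\nu$.

(i) For every cellwise $C$, $\ \mathrm{Mis}^{\rm WC}_{\varepsilon,\rho}(C)\le\mathrm{Flow}(C;\nu)+T\rho$.

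(ii) For every $C$ and $\kappa>5$, $\ \bigl(1-\frac3{\kappa-2}\bigr)\mathrm{Flow}(\overline C;\nu)\le\mathrm{Mis}^{\rm WC}_{\kappa\varepsilon,\rho}(C)$.

The statistical advantage of the flow is that relative errors in the capacities do not accumulate over time.

**Proposition 4 (Stability of the flow).** For all capacities $\nu,\nu'$, cellwise $C$ and $\theta\ge0$,

$$\mathrm{Flow}(C;\nu)\le(1+\theta)\,\mathrm{Flow}(C;\nu')+\sum_{t=0}^T\bigl\|(\nu_t-(1+\theta)\nu'_t)_+\bigr\|_1 .$$

## 4 Distributionally Robust Prediction without New Labels

Let $\widehat\nu$ be the empirical profile and $\widehat N_t$ the number of nonzero entries of $\widehat\nu_t$. Fix $\theta\in(0,1]$ and put

$$\widehat H:=\frac{\widehat N_0}{n}+\sum_{t=1}^T\frac{\widehat N_t}{m},\qquad \widehat\alpha:=\alpha-T\rho-\frac{6\widehat H}{\theta}.$$

If $\widehat\alpha<0$, set $\widehat C_T\equiv1$. Otherwise choose

$$\widehat C_T\in\operatorname*{argmin}_{C\text{ cellwise}}\bigl\{\mathrm{Size}(C;\widehat\nu_T):\ (1+\theta)\,\mathrm{Flow}(C;\widehat\nu)\le\widehat\alpha\bigr\},\tag{1}$$

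taking $\widehat C_T=1$ on cells that are unoccupied at time $T$.

**Theorem 1 (Validity and instance optimality).** For every $(\varepsilon,\rho)$-drift and all $n,m,T\ge1$, the following hold.

(i) *Coverage.* $\ \mathbb E\,\mathrm{Mis}(\widehat C_T;\mathbb P_T)\le\alpha$.

(ii) *Coverage at all times.* Along an infinite drift, with probability at least $1-\delta$, simultaneously for all $T$,

$$\mathrm{Mis}(\widehat C_T;\mathbb P_T)\le\alpha+\frac2\theta\Bigl(\frac1n+\frac1m\Bigr)\log\frac2\delta .$$

(iii) *Size.* With $H:=\mathbb E\widehat H$, for every $\kappa>5$,

$$\mathbb E\,\mathrm{Size}(\widehat C_T;\mu_T)\le\mathrm{OPT}_{\kappa\varepsilon,\rho}(\mathbf P)+\frac3{\kappa-2}+\frac{T\rho}{\alpha}+3\theta+\frac{10H}{\alpha\theta}.$$

The procedure does not depend on $\kappa$, so the best value may be used for each drift. Only occupied cells enter the bound. If every $\mu_t$ charges at most $N$ cells, which may change with $t$, then $H\le H_0:=NK/n+NT/m$. When $H_0\le\alpha$, the choice $\theta=\sqrt{H_0/\alpha}$ bounds the last two terms by

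$$13\sqrt{\frac{NK}{\alpha n}+\frac{NT}{\alpha m}} .$$

In particular, the number of labels need not grow with the horizon. For data of high intrinsic dimension, $H$ can be large. This enlarges the sets but does not affect their validity.

**Remark 2 (Computation).** By linear programming duality, $\mathrm{Flow}(C;\widehat\nu)$ is the minimum of $\widehat\nu_0(\phi_0)+\sum_{t\ge1}\widehat\nu_t(\ell_t)$ over nonnegative variables satisfying

$$\phi_t(j,y)\le\phi_{t-1}(i,y)+\ell_t(j)\quad(i\sim j),\qquad 1-C\le\phi_T .$$

Here $\ell_t$ are the multipliers of the capacities, $\phi_t$ are shortest-path potentials, and only occupied cells appear. Given their adjacencies, (1) is a linear program of size polynomial in $n,m,T,K$.

## 5 Minimax Excess Size

We now ask whether the term of order $1/\kappa$ is necessary. Define

$$\mathcal R_\kappa:=\inf_{\widehat C}\ \sup_{\mathbf P}\ \Bigl[\mathbb E\,\mathrm{Size}(\widehat C;\mu_T)-\mathrm{OPT}_{\kappa\varepsilon,\rho}(\mathbf P)\Bigr],$$

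over $(\varepsilon,\rho)$-valid procedures and $(\varepsilon,\rho)$-drifts. With $m\gg T^2$, both that term and $T\rho/\alpha$ can be removed.

**Proposition 5 (Quadratic sample size).** If $\mathcal X$ is compact and $\kappa>1$, then

$$\mathcal R_\kappa\le\frac{\Lambda}{\alpha}\Bigl(\sqrt{\frac Kn}+\frac T{\sqrt m}\Bigr),$$

where $\Lambda$ depends only on $\mathcal X$, the norm, $\varepsilon$ and $\kappa$.

Our second main result shows that both sample sizes are intrinsic to the problem.

**Theorem 2 (Two thresholds).** Fix $K=2$, $\alpha\in(0,1/8]$, $\varepsilon>0$ and $\kappa>1$. Let $\mathcal X$ be a compact subset of Euclidean space containing a two-dimensional square of side $25\kappa^2\varepsilon$. Let $T\to\infty$ with $n=m=\lceil T^\beta\rceil$ and $T\rho\to0$.

(i) If $0\le\beta<1$, then $\liminf\mathcal R_\kappa\ge1/8$.

(ii) If $1<\beta<2$, then for a universal constant $c_0>0$,

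$$\frac{c_0(2-\beta)}{\kappa}\le\liminf\mathcal R_\kappa\le\limsup\mathcal R_\kappa\le\frac5\kappa .$$

(iii) If $\beta>2$, then $\mathcal R_\kappa=O(T^{1-\beta/2})$. For $\rho=0$, moreover, $\mathcal R_\kappa=T^{1-\beta/2+o(1)}$.

The lower bounds hold even if $\mathbb P_0$ is known.

The two thresholds correspond to two ways of learning from unlabeled data. A region of mass $1/T$ limits how much label mass can cross it per step, and such a region becomes visible at $m\approx T$. The oracle can also use conservation of mass, reading a transfer of size $1/T$ as a difference between two masses of constant order. Resolving that difference requires $m\approx T^2$. Proposition 3 shows that the second kind of information is worth at most $O(1/\kappa)$, and Theorem 2 shows that it can be worth that much.

We do not determine the dependence on $2-\beta$ in (ii), or the behavior exactly at $\beta\in\{1,2\}$.

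## A Proofs

### A.1 Proofs of Section 2

**Proof of Proposition 1.** The data have the same law under all the drifts in Definition 1. By Fubini's theorem, $C:=\mathbb E\widehat C$ therefore satisfies $\mathrm{Mis}^{\rm WC}_{r,\rho}(C)\le\alpha$. Its size is the expected size of $\widehat C$. ∎

**Proof of Proposition 2.** Put $\vartheta=1-\lambda$, $W=(\kappa-5)\varepsilon$ and $r=\kappa\varepsilon$, so that $\lambda\varepsilon/W=\vartheta/3$. The measures $R=\mu-\lambda F$ and $R'=\mu'-\lambda F'$ have equal mass, and satisfy $R\ge\vartheta\mu$ and $R'\ge\vartheta\mu'$.

Fix a nonempty closed set $A$ and let $u=\operatorname{dist}(\cdot,A)$. Let $g$ equal $1$ where $u\le2\varepsilon$, equal $0$ where $u\ge2\varepsilon+W$, and be linear in $u$ in between. Then $g$ is $1/W$-Lipschitz and $\mathbf 1_A\le g\le\mathbf 1_{A^r}$. Hence

$$\begin{aligned}
R(A)&\le R(g)-\vartheta\mu(g-\mathbf 1_A)=\lambda\mu(g)+\vartheta\mu(A)-\lambda F(g),\\
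R'(A^r)&\ge R'(g)+\vartheta\mu'(\mathbf 1_{A^r}-g)=\lambda\mu'(g)+\vartheta\mu'(A^r)-\lambda F'(g).
\end{aligned}$$

Let $S=\{0<u<4\varepsilon+W\}$. If $x\notin S$ and $\|x-x'\|\le2\varepsilon$, then $g(x)=g(x')$. The coupling of $F$ and $F'$ thus gives

$$\lambda\bigl(F'(g)-F(g)\bigr)\le\frac{2\lambda\varepsilon}{W}F(S)\le\frac{2\vartheta}3\mu(S).$$

Consequently $R(A)-R'(A^r)\le\int G\,d\pi$, where

$$G(x,x')=\lambda\bigl(g(x)-g(x')\bigr)+\vartheta\bigl(\mathbf 1_A(x)-\mathbf 1_{A^r}(x')\bigr)+\frac{2\vartheta}3\mathbf 1_S(x).$$

Since $A$ and $S$ are disjoint, $G\le\lambda+\vartheta=1$ everywhere. Suppose now that $\|x-x'\|\le\varepsilon$, and note that $x\in A\cup S$ then implies $x'\in A^r$.

- If $x\notin S$, the first and third terms of $G$ vanish and the second is nonpositive.
- If $x\in S$, then $G\le\vartheta/3-\vartheta+2\vartheta/3=0$.

Thus $\int G\,d\pi\le\rho$, and Strassen's theorem completes the proof. ∎

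### A.2 Proofs of Section 3

**Lemma 1 (Thinning).** Let $F$ be a finite measure on a countable set, let $\psi_t$ be finitely many maps from it into countable sets, and let $q_t$ be measures on those sets. There is $F^-\le F$ such that $(\psi_t)_\#F^-\le q_t$ for all $t$ and

$$\|F-F^-\|_1\le\sum_t\bigl\|((\psi_t)_\#F-q_t)_+\bigr\|_1 .$$

*Proof.* Let $w_t=\min\{1,q_t/(\psi_t)_\#F\}\circ\psi_t$ on the support of $F$. Take $F^-=(\min_tw_t)F$ and integrate $1-\min_tw_t\le\sum_t(1-w_t)$ against $F$. ∎

We also need to pass from cells to points. Consider a measure on sequences $(i_t,y_t)_{t\le T}$ whose $(i_0,y_0)$- and $i_t$-marginals are dominated by the true profile $\nu$. Its *lift* is obtained by drawing independently

$$x_0\sim\mathbb P_0(\,\cdot\mid i_0,y_0),\qquad x_t\sim\mu_t(\,\cdot\mid i_t)\quad(t\ge1).$$

The lift has initial marginal at most $\mathbb P_0$ and covariate marginals at most $\mu_t$, with equality if the cell marginals equal $\nu$. A step between adjacent cells has length at most $\varepsilon+2\sigma$. The integral of $C(x_T,y_T)$ under the lift equals that of $\overline C(i_T,y_T)$.

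**Proof of Proposition 3.** (i) Represent a drift from Definition 1, with $r=\varepsilon$, by a random path. The labels and cells of its regular paths form a flow under $\nu$. The other paths have mass at most $T\rho$.

(ii) Let $F$ be a flow under $\nu$, let $\widetilde F$ be its lift, and let $F_t\le\mu_t$ be the covariate marginals of $\widetilde F$. Its steps have length at most $2\varepsilon$. By Proposition 2, consecutive remainders $\mu_t-\lambda F_t$ have couplings that put mass at most $\rho$ on steps longer than $\kappa\varepsilon$.

Start from $\mathbb P_0$ minus the initial marginal of $\lambda\widetilde F$. Move its covariates by the transition kernels of these couplings, keeping labels fixed. Adding the resulting path measure to $\lambda\widetilde F$ gives a probability measure with initial law $\mathbb P_0$ and covariate marginals $\mu_t$. Each step is irregular at radius $\kappa\varepsilon$ with probability at most $\rho$. Therefore

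$$\mathrm{Mis}^{\rm WC}_{\kappa\varepsilon,\rho}(C)\ge\lambda\int\bigl(1-\overline C(i_T,y)\bigr)\,dF .$$

Take the supremum over $F$. ∎

**Proof of Proposition 4.** Apply Lemma 1 to a flow under $\nu$, with capacities $(1+\theta)\nu'$. Then $F^-/(1+\theta)$ is a flow under $\nu'$. The removed part contributes at most its mass, because $0\le1-C\le1$. ∎

### A.3 Proofs of Section 4

**Lemma 2 (Occupancy bounds).** Let $\widehat p$ be the empirical distribution of $m$ independent draws from a distribution $p$ on a countable set, and let $\widehat N$ be the number of distinct values drawn. For $\theta\in(0,1]$, put $b=\theta/(1+\theta)$ and

$$D=\|(p-(1+\theta)\widehat p)_+\|_1,\qquad D'=\|(\widehat p-(1+\theta)p)_+\|_1 .$$

Then $\mathbb E\,e^{bmD-2\widehat N}\le1$, and both $\mathbb ED$ and $\mathbb ED'$ are at most $2\,\mathbb E\widehat N/(\theta m)$.

*Proof.* Let $B_i=m\widehat p_i$ and $x_i=mp_i$. Then $bmD-2\widehat N=\sum_iG_i$, where

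$$G_i=(bx_i-\theta B_i)_+-2\cdot\mathbf 1\{B_i\ge1\}.$$

We have $b\le1/2$ and $\mathrm{Prob}\{B_i=0\}\le e^{-x_i}$. Since $1-e^{-\theta}\ge b$, we also have $\mathbb Ee^{bx_i-\theta B_i}\le1$. If $x_i\ge1$, the inequality $e^{v_+}\le1+e^v$ gives

$$\mathbb Ee^{G_i}\le e^{-x_i/2}+2e^{-2}<1 .$$

If $x_i\le1$, then $\mathrm{Prob}\{B_i\ge1\}\ge(1-e^{-1})x_i$. As $(1-e^{-1})(1-e^{-2})>1/2$,

$$\mathbb Ee^{G_i}\le e^{x_i/2}\bigl[1-(1-e^{-2})\,\mathrm{Prob}\{B_i\ge1\}\bigr]\le e^{x_i/2}(1-x_i/2)\le1 .$$

Multinomial counts are negatively associated [13]. In particular, a product of nonnegative nonincreasing functions of distinct counts has expectation at most the product of the expectations. Each $G_i$ is nonincreasing in $B_i$, so the first claim follows for finite partial sums, and then in general by Fatou's lemma.

For the second claim, use $(v-a)_+\le v^2/(4a)$ with $a=\theta p_i$, together with $\operatorname{Var}\widehat p_i\le p_i/m$. The $i$th term of either $D$ or $D'$ has expectation at most

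$$\min\Bigl\{p_i,\frac{(1+\theta)^2}{4\theta m}\Bigr\}\le\frac{\min\{x_i,1\}}{\theta m}\le\frac{2\,\mathrm{Prob}\{B_i\ge1\}}{\theta m}.$$

Sum over $i$. ∎

**Proof of Theorem 1.** Let $D_t,D_t'$ be the quantities of Lemma 2 for $\nu_t$, with sample size $n$ at $t=0$. Write $D=\sum_{t=0}^TD_t$ and $D'=\sum_{t=0}^TD'_t$.

*Step 1: coverage.* If $\widehat\alpha<0$, the miscoverage is zero. Otherwise Propositions 3(i) and 4 give

$$\mathrm{Mis}(\widehat C_T;\mathbb P_T)\le T\rho+\widehat\alpha+D=\alpha-6\widehat H/\theta+D .$$

Put $U_0=bnD_0-2\widehat N_0$ and $U_T=\sum_{t=1}^T(bmD_t-2\widehat N_t)$. Since $1/b\le2/\theta$,

$$D\le\frac{4\widehat H}\theta+\frac2\theta\Bigl(\frac{(U_0)_+}n+\frac{(U_T)_+}m\Bigr).$$

Let $\delta_0=\frac2\theta(\frac1n+\frac1m)$, which is at most $2\widehat H/\theta$. If $\delta_0>\alpha$, then $\widehat\alpha<0$ always and there is nothing to prove. Otherwise, whatever the sign of $\widehat\alpha$,

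$$\mathrm{Mis}(\widehat C_T;\mathbb P_T)\le\alpha-\delta_0+\frac2\theta\Bigl(\frac{(U_0)_+}n+\frac{(U_T)_+}m\Bigr).\tag{2}$$

By Lemma 2 and independence, $\mathbb Ee^{U_0}\le1$, and $(e^{U_T})_{T\ge1}$ is a nonnegative supermartingale with mean at most one. Taking expectations in (2) and using $v_+\le e^v$ proves (i). By the inequalities of Markov and Ville, $U_0$ and $\sup_{T\ge1}U_T$ are both at most $\log(2/\delta)$ with probability at least $1-\delta$. This proves (ii).

*Step 2: size.* Take $C$ with $\mathrm{Mis}^{\rm WC}_{\kappa\varepsilon,\rho}(C)\le\alpha$. By Propositions 3(ii) and 4,

$$\mathrm{Flow}(\overline C;\widehat\nu)\le(1+\theta)\alpha/\lambda+D' .$$

If $\widehat\alpha\ge0$, it follows that $\overline C^{\,w}$ is feasible in (1) for

$$w=\lambda\cdot\frac1{(1+\theta)^2}\cdot\frac{\widehat\alpha}{\alpha+D'} .$$

Each factor lies in $[0,1]$, so

$$1-w\le\frac3{\kappa-2}+2\theta+\frac{T\rho+6\widehat H/\theta+D'}\alpha .$$

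Also $\mathrm{Size}(\widehat C_T;\mu_T)\le\mathrm{Size}(\widehat C_T;\widehat\nu_T)+\theta+D_T$. Optimality in (1) therefore yields

$$\mathrm{Size}(\widehat C_T;\mu_T)\le\mathrm{Size}(\overline C;\widehat\nu_T)+\frac3{\kappa-2}+3\theta+\frac{T\rho+6\widehat H/\theta+D'}\alpha+D_T .$$

This also holds when $\widehat\alpha<0$, since the right side then exceeds one. The first term has mean $\mathrm{Size}(C;\mu_T)$, and Lemma 2 bounds each of $\mathbb ED'$ and $\mathbb ED_T$ by $2H/\theta$. Taking expectations and the infimum over $C$ proves (iii). ∎

### A.4 Proofs of Section 5

**Proof of Proposition 5.** Use a finite partition with $N$ cells and $\varepsilon+2\sigma\le\kappa\varepsilon$. A *cell drift* is a law on sequences $(i_t,y_t)_{t\le T}$ for which each indicator

$$\xi_t=\mathbf 1\{i_{t-1}\not\sim i_t\text{ or }y_{t-1}\ne y_t\}$$

has mean at most $\rho$. Let $\mathcal V$ be the polytope of profiles of cell drifts. For $q\in\mathcal V$, let $M(C;q)$ be the largest final miscoverage of a cellwise $C$ among cell drifts with profile $q$. The true profile $\nu$ lies in $\mathcal V$. Discretizing and lifting give, respectively,

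$$\mathrm{Mis}(C;\mathbb P_T)\le M(C;\nu)\ \ \text{for cellwise }C,\qquad M(\overline C;\nu)\le\mathrm{Mis}^{\rm WC}_{\kappa\varepsilon,\rho}(C)\ \ \text{for all }C.\tag{3}$$

*Step 1: $M$ is Lipschitz, uniformly in $T$.* Let $q,q'\in\mathcal V$, let $\Pi$ attain $M(C;q)$, and let $\pi_t$ be its law of $(i_{t-1},i_t,\xi_t)$. Then $\pi_t$ solves the following linear system: it is nonnegative, it vanishes at $(i,j,0)$ when $i\not\sim j$, it gives mass at most $\rho$ to $\{\xi=1\}$, and its two cell marginals are prescribed by $q_{t-1}$ and $q_t$. The corresponding system for $q'$ is feasible.

Hoffman's theorem [12] bounds the distance from a point to the solution set of a feasible linear system by a constant times the violation of the constraints. The constant depends only on the coefficient matrix, and hence here only on the graph of cells. So there are solutions $\pi'_t$ for $q'$ with

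$$\|\pi_t-\pi'_t\|_1\le\Lambda_0\bigl(\|q_{t-1}-q'_{t-1}\|_1+\|q_t-q'_t\|_1\bigr).$$

Put $\Lambda_1=2\Lambda_0+1$. By Lemma 1, removing mass at most $\Lambda_1\|q-q'\|_1$ from $\Pi$ leaves a measure $\Pi^-$ with initial marginal at most $q'_0$ and transition marginals at most $\pi'_t$.

The deficits of $\Pi^-$ relative to $q_0',\pi_1',\dots,\pi_T'$ have matching cell marginals. Glue them into a path measure with constant labels and add it to $\Pi^-$. The sum has profile $q'$, and its $t$th indicator has mean at most $\pi'_t\{\xi=1\}\le\rho$. It is thus a cell drift dominating $\Pi^-$. By symmetry in $q$ and $q'$,

$$|M(C;q)-M(C;q')|\le\Lambda_1\|q-q'\|_1 .$$

*Step 2: the procedure.* Let $\widetilde\nu$ be an $\ell_1$-nearest point of $\mathcal V$ to $\widehat\nu$. Then $M(\cdot;\widetilde\nu)$ and $M(\cdot;\nu)$ differ by at most $\Delta:=2\Lambda_1\|\widehat\nu-\nu\|_1$, and

$$\mathbb E\Delta\le\eta:=2\Lambda_1\bigl(\sqrt{NK/n}+T\sqrt{N/m}\bigr).$$

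If $\eta>\alpha$, output the full set. Otherwise minimize $\mathrm{Size}(C;\widehat\nu_T)$ subject to $M(C;\widetilde\nu)\le\alpha-\eta$. By (3), this procedure is valid.

If $\mathrm{Mis}^{\rm WC}_{\kappa\varepsilon,\rho}(C)\le\alpha$, then (3) also shows that $\overline C^{\,w}$ is feasible for $w=(\alpha-\eta)/(\alpha+\Delta)$. Since $\mathbb E(1-w)\le2\eta/\alpha$, the expected excess size is at most $2\eta/\alpha+\sqrt{N/m}\le3\eta/\alpha$. The same bound is trivial when $\eta>\alpha$. ∎

**Proof of Theorem 2.** The upper bound in (iii) is Proposition 5. The upper bound in (ii) is trivial for $\kappa\le5$. For $\kappa>5$, apply Theorem 1 with a finite partition and $\theta=T^{(1-\beta)/2}$, and note that $3/(\kappa-2)\le5/\kappa$.

For the lower bounds, rescale to $\varepsilon=1$, work in the plane and call the labels $\pm$. Put $h=\lfloor\kappa\rfloor+1$, so that $\kappa<h\le2\kappa$. We take $T$ large, and constants in $O(\cdot)$ do not depend on $T$.

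*Step 1: reduction to testing.* Our drifts start from four atoms of mass $1/4$: two *reservoirs* and two *sinks*, with one of each kind for each label. At an atom, call its initial label *native* and the other label *foreign*.

At time $T$, each reservoir has mass $1/4-\alpha$, all native. Each sink has mass $s=1/4+\alpha$, of which $f\le\alpha$ is foreign. The law $\mu_T$ does not depend on $f$.

Suppose $f>0$. Each of the six pairs $(x,y)$ of positive probability satisfies $\mu_T(x)\le(s/f)\,\mathbb P_T(x,y)$, and the sum of $\mu_T(x)$ over these pairs is $1+2s$. Hence

$$2\,\mathrm{Size}(C;\mu_T)\ge1+2s-(s/f)\,\mathrm{Mis}(C;\mathbb P_T).$$

Every valid procedure therefore has expected size at least

$$V(f):=\frac12+s-\frac{\alpha s}{2f}.$$

Consider two priors on such drifts, with expectations $\mathbb E_0$ and $\mathbb E_1$. Let $\mathrm{TV}$ be the total variation distance between the resulting laws of the data. Since $\mathrm{Size}(\widehat C;\mu_T)$ is a statistic with values in $[0,1]$,

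$$\mathcal R_\kappa\ge\mathbb E_1V(f)-\mathbb E_0\,\mathrm{OPT}_{\kappa,\rho}-\mathrm{TV}.\tag{4}$$

*Step 2: the drifts for (ii) and (iii).* Put $L=3h^2$, so that $2L+1\le25\kappa^2$. The left reservoir is at $(0,0)$ with label $+$, and the right reservoir is at $(2L+1,0)$ with label $-$. The left sink is at $(0,2h)$ with label $-$, and the right sink is at $(2L+1,2h)$ with label $+$. Set

$$\tau=2L+3h,\qquad J=\lfloor T/(2\tau)\rfloor,\qquad a=\alpha/(2JL).$$

A *round* with parameter $u\in[-1,1]$ takes $\tau$ steps, in five phases.

1. For $L$ steps, each reservoir emits mass $a$ per step, and emitted mass advances inward at unit speed. Each site $(1,0),\dots,(2L,0)$ then holds mass $a$.
2. For $h$ steps, the left reservoir loses mass $ua$ per step and the right reservoir gains it, while the sites keep mass $a$. Labels follow the order-preserving coupling along the axis. Since $|u|\le1$, no point moves by more than one site per step.
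3. For $h$ steps, the row of $2L$ sites rises, reaching height $h$.
4. In $L$ steps, its left half gathers at $(0,h)$ and its right half at $(2L+1,h)$.
5. In $h$ steps, the two halves rise into the sinks above them.

After phase 2, the left half holds mass $La-hau_-$ of label $+$, and the right half holds mass $La-hau_+$ of label $-$. These are the foreign masses delivered to the sinks. The reservoirs keep only their native labels.

Run $2J$ rounds with parameters $u_1,-u_1,\dots,u_J,-u_J$, and then keep everything fixed until time $T$. This is a $(1,0)$-drift of the form in Step 1, with

$$f=\sum_{j=1}^J(2La-ha|u_j|)=\alpha\Bigl(1-\frac U{6h}\Bigr),\qquad U:=\frac1J\sum_{j=1}^J|u_j| .$$

*Step 3: the oracle.* We claim that

$$\mathrm{OPT}_{\kappa,\rho}\le V(f)+3T\rho/\alpha.\tag{5}$$

Take a random path representing any $(\kappa,\rho)$-drift with the same initial law and covariate marginals. A path with no irregular step during a given round has two properties.

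(a) *If it starts the round at a sink, it ends the round there.* In phases 1–4, each sink is at distance at least $h$ from all other mass. In phase 5, a sink and the half approaching it stay at distance at least $h$ from everything else.

(b) *If it starts at one reservoir, it does not end at the other.* Suppose it starts on the left. During the first $L-h$ steps, the left reservoir and its emitted mass stay at distance at least $h$ from everything else. The path's first coordinate is then at most $L-h$. Only $3h$ steps remain until the end of phase 3, and they cover a distance less than $3h^2=L$. So the path is not at the right reservoir at that time. In phases 4 and 5, that reservoir is at distance at least $h$ from all other mass.

In any round, it follows that mass at most $\tau\rho$ enters the left reservoir, and mass at most $\tau\rho$ leaves the left sink. Here entering and leaving compare the two ends of the round. The reservoir's net loss is $La+hau$ and the sink's net gain is $La$. Hence the mass passing from the left reservoir to the left sink is at most

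$$\min\{La+hau,\ La\}+\tau\rho=La-hau_-+\tau\rho .$$

The symmetric bound, with $u_+$, holds on the right.

By (a) and (b), a regular path can end with a foreign label only by passing from a reservoir to the sink on the same side. Summing over rounds, these paths have mass at most $f+T\rho$ on each side. The remaining, nonregular paths have mass at most $T\rho$.

Now include the native label at every atom, and include the foreign label at each sink with probability $1-\alpha/(2f)\in[0,1]$. This set has size $V(f)$ and worst-case miscoverage at most $\alpha+3T\rho$. Applying $C\mapsto C^w$ with $w=\alpha/(\alpha+3T\rho)$ proves (5).

*Step 4: indistinguishable priors.* We use the following result [5, Lemma 1, combined with Bernstein's estimate for approximating $|u|$]. There is a universal $c_1>0$ such that, for every even $k\ge2$, two distributions on $[-1,1]$ have equal moments up to order $k$ while their means of $|u|$ differ by at least $c_1/k$.

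Scale both distributions by $\omega\in(0,1]$. Call them $p_0$ and $p_1$, where $p_0$ has the larger mean of $|u|$. Under prior $i$, draw the $u_j$ independently from $p_i$.

During the $j$th pair of rounds, the covariate law depends only on $u_j$:

$$\mu_t=\mu_t^0+u_je_t\bigl(\delta_{(2L+1,0)}-\delta_{(0,0)}\bigr),\qquad0\le e_t\le ha .$$

Each reservoir has mass at least $1/8$ under $\mu_t^0$. The likelihood ratio of one observation with respect to $\mu^0_t$ is therefore $1+u_j\psi_t$, where $\mu_t^0(\psi_t)=0$ and $\chi_t:=\mu^0_t(\psi_t^2)\le16h^2a^2$.

Let $\mathcal L_u$ be the likelihood ratio of all observations in this pair of rounds. In $L^2$ of the law with $u=0$,

$$\langle\mathcal L_u,\mathcal L_v\rangle=\prod_t(1+uv\chi_t)^m=\sum_{l\ge0}\gamma_l(uv)^l,\qquad0\le\gamma_l\le\frac{z^l}{l!},$$

where $z:=32\tau mh^2a^2=O(T^{\beta-2})$. If $z\omega^2\le1$, moment matching gives

$$\Bigl\|\int\mathcal L_u\,d(p_0-p_1)\Bigr\|_2^2=\sum_{l>k}\gamma_l\Bigl(\int u^l\,d(p_0-p_1)\Bigr)^2\le4(z\omega^2)^k .$$

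The pairs of rounds are independent, and the other observations have the same law under both priors. Hence $\mathrm{TV}\le J(z\omega^2)^{k/2}$.

As a function of $U\in[0,1]$, the quantity $V(f)$ has derivative in $[-1,-1/(48h)]$. Under either prior, $U$ has standard deviation at most $\omega/\sqrt J$. Combining these facts with (4) and (5),

$$\mathcal R_\kappa\ge\frac{c_1\omega}{48hk}-\frac{2\omega}{\sqrt J}-J(z\omega^2)^{k/2}-\frac{3T\rho}\alpha.\tag{6}$$

For (ii), take $\omega=1$ and let $k$ be the smallest even integer greater than $2/(2-\beta)$. Then $k\le4/(2-\beta)$, and the last three terms of (6) tend to zero. This proves the lower bound with $c_0=c_1/384$.

For (iii), let $\rho=0$, fix $\zeta>0$ and take $\omega=T^{1-\beta/2-\zeta}$. The third term of (6) is $O(T^{1-k\zeta})$, which is $o(\omega)$ for a sufficiently large fixed $k$. So $\mathcal R_\kappa$ is eventually at least a positive constant times $T^{1-\beta/2-\zeta}$. Since $\zeta$ is arbitrary, (iii) follows.

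*Step 5: the case $\beta<1$.* Now give label $+$ to a reservoir at $(0,0)$ and a sink at $(0,4h)$. Give label $-$ to a reservoir at $(2h,0)$ and a sink at $(2h,4h)$. Fix an integer $k>1/(1-\beta)$, and put $J=\lfloor T/(4h(k+1))\rfloor$ and $a=\alpha/J$.

In each of $J$ rounds, each reservoir sends a packet of mass $a$ up to height $2h$. There follow $k$ stages of $4h$ steps. In each stage, according to a bit, the packets either stay still or exchange places by moving antipodally around the boundary of $[0,2h]\times[h,3h]$. Finally they rise into the sinks.

Independently across rounds, the $k$ bits are uniform subject to having even parity under prior $0$ and odd parity under prior $1$.

Under prior $1$ we have $f=\alpha$, and $V(\alpha)=(1+s)/2\ge5/8$. Under prior $0$, oppositely labeled atoms at consecutive times are always at distance at least $h$. Every regular path of an admissible $(\kappa,\rho)$-drift therefore ends with the native label. Thus $\mathrm{OPT}_{\kappa,\rho}\le1/2$ once $T\rho\le\alpha$.

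The covariate law during a stage depends only on that stage's bit, and whether an observation falls on a packet is independent of all the bits. Any $k-1$ bits of a round are uniform under both priors. The two experiments can therefore be coupled to agree unless, in some round, a packet is observed in all $k$ stages. Hence

$$\mathrm{TV}\le J(8ham)^k=O\bigl(T^{1-k(1-\beta)}\bigr)\to0,$$

and (4) proves (i). In both constructions $\mathbb P_0$ is fixed, so revealing it does not affect the lower bounds. ∎
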